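# LIMITS TO EQUIVARIANCE IN DISTRIBUTION-FREE ROBUST REGRESSION

Claude

*Autonomous unpublished manuscript*

Robust regression estimates can be obtained by applying a location functional to a kernel estimate of the conditional law. We study how much equivariance is compatible with consistency for all distributions. Functionals are defined on all laws on $\mathbb R^d$ and commute with translations and dilations. A matrix group admits a weakly continuous equivariant functional if and only if a subgroup of finite index acts by similarities on the summands of a direct sum decomposition. For $d=2$, a group admits an equivariant functional that some method estimates consistently if and only if it preserves a line, a pair of lines, or an inner product up to a factor. Thus triangular equivariance is attainable in the plane, although it excludes continuity. Affine equivariance is unattainable for every $d\ge2$, and breakdown point $1/2$ for every $d\ge1$. The lower bounds hold for independent observations, and the constructions work under $\varphi$-mixing and geometric $\alpha$-mixing with suitable kernels and bandwidths.

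*AMS subject classifications.* Primary 62G08, 62G35; secondary 62H12, 62M10.

*Key words and phrases.* Location functional, equivariance, universal consistency, kernel estimation, breakdown point, mixing.

## 1. Introduction.

Local averages estimate a conditional mean consistently whatever the distribution of the covariate [Stone (1977), Greblicki, Krzyżak and Pawlak (1984)]. When the response may have heavy tails, the mean is replaced by a robust measure of location. Scale equivariant estimates of this kind were studied for independent observations by Härdle and Tsybakov (1988) and Boente and Fraiman (1989b), and for mixing processes by Boente and Fraiman (1989a).

We recall the construction of the last paper, allowing the response to be a vector. Let $(X_i,Y_i)$ be a strictly stationary process in $\mathbb R^p\times\mathbb R^d$. Write $\mu$ for the law of $X_1$ and $F_x$ for the conditional law of $Y_1$ given $X_1=x$. The kernel estimate of $F_x$ is

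$$F_T(\cdot\,|x)=\sum_{i=1}^T K\Big(\frac{X_i-x}{h_T}\Big)\delta_{Y_i}\Big/\sum_{i=1}^T K\Big(\frac{X_i-x}{h_T}\Big),\tag{1.1}$$

taken to be $\delta_0$ if the denominator vanishes. A functional $\theta(F_x)$ is then estimated by $\theta(F_T(\cdot\,|x))$.

For $d=1$, Boente and Fraiman use the solution $\theta_\psi(F)$ of

$$\int\psi\Big(\frac{y-\theta_\psi(F)}{\operatorname{MAD}(F)}\Big)F(dy)=0,\tag{1.2}$$

with a separate convention for laws having an atom of mass at least $1/2$. Here MAD is the median absolute deviation, and $\psi$ is bounded, continuous and strictly increasing, with $\psi(-\infty)<0<\psi(\infty)$. Their strong consistency theorem holds for every $\mu$, but it retains a condition on the conditional laws, their assumption A2. Either the scale functional must be weakly continuous at $F_x$, or $\psi$ must be odd and $F_x$ symmetric and continuous.

We ask which equivariant functionals can be estimated when no such condition is imposed. Let $\mathcal P$ be the set of all laws on $\mathbb R^d$, with the weak topology. A *functional* is a Borel map $\theta:\mathcal P\to\mathbb R^d$, and $\theta(Y)$ denotes its value at the law of $Y$. It is a *location functional* if

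$$\theta(cY+b)=c\,\theta(Y)+b\qquad(c>0,\ b\in\mathbb R^d).$$

For a subgroup $G$ of $GL(d)$, not necessarily closed, $\theta$ is *$G$-equivariant* if $\theta(gY)=g\theta(Y)$ for all $g\in G$ and all $Y$.

We call $\theta$ *estimable* if there are Borel estimators $\hat\theta_T$ such that

$$\hat\theta_T\big(X_0;(X_1,Y_1),\dots,(X_T,Y_T)\big)-\theta(F_{X_0})\to0\quad\text{in probability}\tag{1.3}$$

whenever the pairs $(X_i,Y_i)$, $i\ge0$, are i.i.d. and $X_0$ is uniform on $[0,1]^p$. The estimators need not be local, continuous or equivariant.

We obtain three results.

1. In every dimension, we determine the groups that admit a weakly continuous equivariant location functional. Up to finite index, they are the subgroups of products of similarity groups.
2. For $d=2$, we determine the groups that admit an estimable equivariant location functional. This class is strictly larger, since it contains the triangular group, and the estimate based on (1.1) suffices throughout. As a consequence of the lower bound, no affine equivariant location functional is estimable for any $d\ge2$.
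3. In every dimension, an estimable location functional has breakdown point below $1/2$ at every law, and values arbitrarily close to $1/2$ are attained. The functional (1.2) is not estimable, so no change of estimator removes the need for an assumption such as A2.

The closest earlier result that we know is Theorem 4(b) of Dudley (2006), which rests on Obenchain (1971). It states that for $d\ge2$ no affine equivariant location functional is weakly continuous at all laws. Our first result extends it from one group to a classification of all groups, and our second replaces continuity by the existence of any consistent regression estimator.

The second step needs a new argument. Continuity is the usual sufficient condition for plug-in consistency [see also Dombry, Modeste and Pic (2023)], but it is not necessary. Without covariates, even a nonunique quantile can be estimated consistently [Feldman and Tucker (1966)], and the triangular group shows that continuity and estimability also differ in regression. Breakdown bounds that come from the group alone are discussed by Davies and Gather (2005).

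Sections 2 and 3 state the results for continuous functionals and for arbitrary estimates, respectively. Sections 4 and 5 contain the corresponding proofs.

## 2. Results for estimates based on continuous functionals.

The positive results use the sampling assumptions of Boente and Fraiman (1989a).

**H1.** The process $(X_i,Y_i)$ is strictly stationary. It is either (a) $\varphi$-mixing or (b) $\alpha$-mixing with geometrically decreasing coefficients.

**H2.** The kernel $K$ is bounded below by a positive constant near the origin. There are $a_1,a_2>0$ and a bounded nonincreasing function $\Gamma\ge0$ such that $a_1\Gamma(\|u\|)\le K(u)\le a_2\Gamma(\|u\|)$ and $r^p\Gamma(r)\to0$ as $r\to\infty$.

**H3.** The bandwidths satisfy $h_T\to0$. In case (a), there are nondecreasing integers $1\le n_T\le T$ such that $T\varphi(n_T)/n_T$ is bounded and $Th_T^p/(n_T\log T)\to\infty$. In case (b), $T^{1/4}h_T^{p(1+\gamma)/4}/\log T\to\infty$ for some $\gamma>0$.

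For fixed $x$, let $\nu_T$ be the probability measure proportional to $K((z-x)/h_T)\mu(dz)$. Put $\bar F_T=\int F_z\,\nu_T(dz)$ and abbreviate $F_T(\cdot\,|x)$ to $F_T$.

**Lemma 2.1.** *Assume H1–H3.*

(i) *For each bounded Borel function $f$, $\int f\,d\nu_T\to f(x)$ for $\mu$-almost all $x$.*

(ii) *For $\mu$-almost all $x$ and every nonrandom sequence of Borel sets $C_T$, we have $F_T(C_T)-\bar F_T(C_T)\to0$ a.s.*

Part (i) is Lemma 1 of Greblicki, Krzyżak and Pawlak (1984). Part (ii) is established in the proof of Theorem 4.1(i) of Boente and Fraiman (1989a): the summable exponential bounds given there for the two mixing cases do not depend on the set, and the response enters only through its indicator.

Applying the lemma to finite unions of open rational boxes shows that, for almost all $x$,

$$\bar F_T\to F_x\ \text{ weakly},\qquad F_T\to F_x\ \text{ weakly a.s.}\tag{2.1}$$

Call $G$ *block conformal* if $\mathbb R^d$ is a direct sum of $G$-invariant subspaces, each having an inner product for which every element of $G$ acts as a positive multiple of an orthogonal map. Call $G$ *virtually block conformal* if it has a block conformal subgroup of finite index. The breakdown point of $\theta$ at $F$ is

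$$\varepsilon^*(\theta,F)=\sup\Big\{t\in[0,1]:\ \sup_{H\in\mathcal P}\big|\theta((1-t)F+tH)\big|<\infty\Big\}.$$

**Theorem 2.1.** *Let $d\ge1$ and let $G$ be a subgroup of $GL(d)$.*

(a) *If some $G$-equivariant location functional is weakly continuous on $\mathcal P$, then $G$ is virtually block conformal.*

(b) *If $G$ is virtually block conformal and $0<\beta<1/2$, there is a weakly continuous $G$-equivariant location functional $\theta$ with $\varepsilon^*(\theta,F)\ge\beta$ for all $F$. Under H1–H3,*

$$\theta(F_T(\cdot\,|x))\to\theta(F_x)\quad\text{a.s., for }\mu\text{-almost all }x.\tag{2.2}$$

**Remark 2.1.** The similarity group is block conformal, and the group of rescalings and permutations of the coordinates is virtually so. A group containing the shear $(u,v)\mapsto(u,v-u)$ is neither, because no positive power of a shear is diagonalizable over $\mathbb C$. Hence no continuous location functional commutes with the replacement of a follow-up measurement by its change from baseline.

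**Remark 2.2.** Suppose that estimators satisfying (1.3) are qualitatively robust in the sense of Hampel (1971), so that the laws of $\hat\theta_T(X_0)$ depend equicontinuously on the law of $(X,Y)$. Taking $Y$ independent of $X$ and letting $T\to\infty$ shows that $\theta$ is weakly continuous. Part (a) therefore applies to every procedure that is both consistent for all laws and qualitatively robust.

## 3. Results for arbitrary estimates.

We now drop continuity. Invariant lines are understood to pass through the origin.

**Theorem 3.1.** *For $d=2$ and any subgroup $G$ of $GL(2)$, the following are equivalent.*

(a) *Some $G$-equivariant location functional is estimable.*

(b) *$G$ preserves a line, an unordered pair of lines, or an inner product up to a factor.*

(c) *Some $G$-equivariant location functional satisfies (2.2) whenever H1–H3 hold.*

**Remark 3.1.** The shear of Remark 2.1 satisfies (b). The group generated by it and the opposite shear $(u,v)\mapsto(u-v,v)$ does not. Condition (b) is equivalent to amenability of the closure of $G$ [see Moore (1979)], although we do not use this fact.

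**Corollary 3.1.** *For $d\ge2$, no $GL(d)$-equivariant location functional is estimable. More generally, let $G$ be closed and connected and contain the positive diagonal matrices. If some $G$-equivariant location functional is estimable, then $G$ is triangular after a reordering of the coordinates.*

The next theorem includes the case of a real response.

**Theorem 3.2.**

(a) *For $d\ge1$, every estimable location functional satisfies $\sup_F\varepsilon^*(\theta,F)<1/2$.*

(b) *For $d=1$, an increasing homeomorphism of $\mathbb R$ that commutes with an estimable location functional is affine.*

(c) *For $d=1$, no translation equivariant functional that agrees with $\theta_\psi$ on the laws with a density is estimable.*

By Theorem 2.1(b), the constant in (a) cannot be lowered. Part (c) covers the functional of Boente and Fraiman, with their convention for heavy atoms or any other translation equivariant one.

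**Remark 3.2.** The lower bounds concern consistency for all laws, including degenerate laws and laws without moments. Restricting the model can remove the obstruction to affine equivariance. The conditional mean can be estimated when $E|Y|<\infty$, and the affine equivariant $t$ functionals are continuous at all laws with a density [Dudley (2006)].

**Remark 3.3.** For $d\ge3$ we do not classify the groups that admit an estimable functional. In particular, we do not know whether the full triangular group admits one.

## 4. The structure of continuous functionals.

### 4.1. *Construction for block conformal groups.*

We use an averaged quantile of distances, a variant of the distance to a measure of Chazal, Cohen-Steiner and Mérigot (2011).

**Proof of Theorem 2.1(b).** First consider a single Euclidean block. Let $r_F(z)$ be the average, over $s\in(1/2,1-\beta)$, of the $s$-quantile of $|Y-z|$, where $Y\sim F$. This function is 1-Lipschitz. Two balls of mass greater than $1/2$ must intersect, so

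$$|z-z'|\le r_F(z)+r_F(z').\tag{4.1}$$

In particular, $r_F$ attains its minimum $\sigma_F$. If $\sigma_F=0$, the minimizer is unique by (4.1), and we call it $\theta(F)$. Otherwise put

$$\theta(F)=\int z\,(2\sigma_F-r_F(z))_+\,dz\Big/\int(2\sigma_F-r_F(z))_+\,dz.$$

This functional commutes with translations and similarities.

By (4.1), for every $z$ the set $\{r_F\le2\sigma_F\}$ lies in the ball with center $z$ and radius $3r_F(z)$. Hence

$$|\theta(F)-z|\le3r_F(z).\tag{4.2}$$

Contamination by a fraction $t<\beta$ leaves $r_F(0)$ bounded, so $\varepsilon^*(\theta,F)\ge\beta$.

Let $F_n\to F$ weakly. The quantiles converge boundedly at almost every level in $(1/2,1-\beta)$, so $r_{F_n}\to r_F$ pointwise, and therefore locally uniformly. The sets $\{r_{F_n}\le2\sigma_{F_n}\}$ are uniformly bounded, so $\sigma_{F_n}\to\sigma_F$. If $\sigma_F>0$, dominated convergence gives $\theta(F_n)\to\theta(F)$. If $\sigma_F=0$, the same follows from (4.2) applied to $F_n$ with $z=\theta(F)$.

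Now let $G_0$ be a block conformal subgroup of $G$, with right cosets $G_0g_1,\dots,G_0g_k$. Applying the construction to each block gives a $G_0$-equivariant functional $\theta_0$. Define

$$\theta(Y)=\frac1k\sum_{j=1}^k g_j^{-1}\theta_0(g_jY).\tag{4.3}$$

Each term depends only on its coset, and right multiplication permutes the cosets. Thus $\theta$ is $G$-equivariant. It inherits continuity and the breakdown bound, and (2.2) follows from (2.1). □

### 4.2. *Necessity of the group condition.*

In this subsection $\theta$ is a weakly continuous location functional. Dilation equivariance gives $\theta(\delta_0)=0$, and hence $\theta(\delta_y)=y$. By continuity at $\delta_0$, there is $t_0>0$ such that $|\theta(Y)|\le1$ whenever $P(Y\ne0)\le t_0$. Dilating $Y$ gives the exact fit property

$$P(Y\ne0)\le t_0\quad\Longrightarrow\quad\theta(Y)=0.\tag{4.4}$$

Call a subspace $W$ *stable* if $Y-Y'\in W$ a.s. implies $\theta(Y)-\theta(Y')\in W$. Intersections of stable subspaces are stable. So are sums, as one sees by splitting $Y-Y'$ linearly into two components and removing them one at a time.

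If $W$ is stable, $\theta$ restricts to a continuous location functional on $W$. Through any linear section it also induces one on $\mathbb R^d/W$. Both inherit equivariance under the matrices that preserve $W$.

The next lemma adapts an idea from universal algebra, where a near-unanimity operation forces the congruences to form a distributive lattice [Mitschke (1978)]. Property (4.4) plays the part of near-unanimity.

**Lemma 4.1.** *There are only finitely many stable subspaces.*

**Proof.** The stable subspaces form a modular lattice of finite length. A distributive lattice of finite length is finite. A modular lattice that is not distributive has three distinct elements whose pairwise meets coincide and whose pairwise joins coincide [Birkhoff (1967)]. It is therefore enough to exclude such a triple $W_1,W_2,W_3$.

Let $D$ be their common pairwise intersection. Choose $u\in W_1\setminus D$. Since $u\in W_2+W_3$, there is $v\in W_2$ with $u-v\in W_3$. For an event $A$ of probability $t$, put $a(t)=\theta(I_Au)\in W_1$.

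Let $A'$ be disjoint from $A$, with probability $t'\le t_0$, and put $z=\theta(I_Au+I_{A'}v)$. Comparison with $I_{A'}v$, together with (4.4), gives $z\in W_1$. Comparison with $I_Au$ and with $I_{A\cup A'}u$ gives

$$z-a(t)\in W_2,\qquad z-a(t+t')\in W_3.$$

Both differences also lie in $W_1$, and hence in $D$. Thus $a(t+t')-a(t)\in D$. Finitely many such steps give $u=a(1)-a(0)\in D$, a contradiction. □

**Proof of Theorem 2.1(a).** We use induction on $d$, the case $d=1$ being trivial. The group $G$ permutes the stable subspaces. By Lemma 4.1, after passing to a subgroup of finite index we may assume that it preserves each of them.

If $g_n\in G$ and $g_n/\|g_n\|\to M$, continuity gives $\theta(MY)=M\theta(Y)$. It follows that $\ker M$ is a proper stable subspace.

*Case 1: some $g\in G$ has eigenvalues of different moduli.* Let $M$ and $M'$ be limit points of $g^n/\|g^n\|$ and $g^{-n}/\|g^{-n}\|$. The kernel of $M$ contains the real generalized eigenspaces of $g$ whose modulus is not the largest. The kernel of $M'$ contains those whose modulus is not the smallest. Thus $\ker M+\ker M'=\mathbb R^d$.

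By induction, a subgroup of finite index is block conformal on both kernels. Taking orthogonal complements splits each block into irreducible invariant subspaces. Hence $\mathbb R^d$ is a sum of irreducible subspaces on which this subgroup acts by similarities. It is then the direct sum of some of them, as required.

*Case 2: the eigenvalues of each $g\in G$ have a common modulus.* Replace $G$ by $\{g/|\det g|^{1/d}:g\in G\}$, so that all eigenvalues have modulus one. If this group is bounded, its closure is compact and preserves an inner product, and we are done.

Suppose it is unbounded. Take $g_n$ with $c_n=\|g_n\|\to\infty$ and $g_n/c_n\to M$. Then $M$ is nonzero and singular, so $W=\ker M$ is a nonzero proper stable subspace. By induction, the actions on $W$ and on $\mathbb R^d/W$ are virtually block conformal. As all eigenvalues have modulus one, both actions are bounded. Consequently $M$ maps into $W$, and along a subsequence $g_n|_W$ converges to an invertible map $R$.

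Choose $w$ with $u=Mw\ne0$. For disjoint events $A,A'$ with $P(A')\le t_0$, put

$$Y_n=I_AR^{-1}u+I_{A'}w/c_n.$$

Stability of $W$ and (4.4) give $\theta(Y_n)\in W$. Moreover $Y_n\to I_AR^{-1}u$ and $g_nY_n\to I_{A\cup A'}u$. Passing to the limit in $\theta(g_nY_n)=g_n\theta(Y_n)$, we obtain

$$\theta(I_{A\cup A'}u)=R\,\theta(I_AR^{-1}u).$$

The right side does not involve $A'$, so $\theta(I_{A\cup A'}u)=\theta(I_Au)$. Finitely many such steps lead from the empty event to the sure event and give $u=0$, a contradiction. □

## 5. The structure of estimable functionals.

### 5.1. *A consequence of consistency.*

For $\mathcal A\subset\mathcal P$ and $0<\delta<1$, let $[\mathcal A]_\delta$ be the weak closure of

$$\{(1-\delta)F+\delta H:\ F\in\operatorname{conv}\mathcal A,\ H\in\mathcal P\}.$$

This set contains $\operatorname{conv}\mathcal A$, increases with $\delta$, and is unchanged when $\mathcal A$ is replaced by its closure.

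Topological obstructions to consistency go back to Le Cam and Schwartz (1960) and Dembo and Peres (1994). Boeken, Skapinakis, Genin and Mooij (2026) apply Baire's theorem to tests of conditional independence with open decision regions. In the next proof, a random shift of the regression function makes any such regularity of the estimator unnecessary.

**Lemma 5.1.** *Let $\theta$ be translation equivariant and estimable. Let $\varepsilon>0$ and $y_0\in\mathbb R^d$, and suppose that $|\theta-y_0|\le\varepsilon$ on a nonempty set $\mathcal A\subset\mathcal P$. Then there are $\delta\in(0,1)$ and an open set $\mathcal U$ meeting $\mathcal A$ such that $|\theta-y_0|\le4\varepsilon$ on $[\mathcal A\cap\mathcal U]_\delta$.*

**Proof.** Suppose not, and let $\mathcal B=\{F:|\theta(F)-y_0|>4\varepsilon\}$. Take for $\mathcal U$ the ball of radius $1/k$ about $F\in\mathcal A$ in the bounded Lipschitz metric. This ball is convex, so every element of $[\mathcal A\cap\mathcal U]_{1/k}$ is within $3/k$ of $F$. Consequently

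$$\mathcal A\subset\overline{\mathcal B\cap[\mathcal A]_\delta}\qquad\text{for every }\delta\in(0,1).\tag{5.1}$$

Let $\mathcal Q$ be the Polish space of laws on $[0,1]^p\times\mathbb R^d$ whose first marginal is Lebesgue measure $\lambda$. Let $\xi_0,\xi_1,\dots$ be independent and uniform on the unit ball of $\mathbb R^d$, and independent of the data. Writing $x^{(1)}$ for the first coordinate of $x$, define

$$S(x)=\varepsilon\sum_{j\ge0}2^{-j-1}(x^{(1)})^j\xi_j.$$

Then $|S|\le\varepsilon$. If $x_1,\dots,x_T$ have distinct first coordinates, $(S(x_1),\dots,S(x_T))$ has a density, because the Vandermonde matrix is invertible.

Choose a continuous $\chi:\mathbb R^d\to[0,1]$ that equals 0 when $|y-y_0|\le2\varepsilon$ and 1 when $|y-y_0|\ge3\varepsilon$. For i.i.d. pairs with law $Q\in\mathcal Q$, put

$$J_T(Q)=E\,\chi\Big(\hat\theta_T\big(X_0;(X_i,Y_i+S(X_i))_{1\le i\le T}\big)\Big).$$

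We claim that $J_T$ is continuous. Integrating out $X_0$ and $S$ gives $J_T(Q)=\int\Phi\,dQ^{\otimes T}$, where $\Phi(\mathbf x,\mathbf y)$ is Borel with values in $[0,1]$. For almost all $\mathbf x$, the function $\Phi(\mathbf x,\cdot)$ is the convolution of a bounded function with a density, so it is continuous.

Apply Lusin's theorem to $\mathbf x\mapsto\Phi(\mathbf x,\cdot)$, with the topology of locally uniform convergence. For any $\eta>0$, it gives a compact set $C$ of measure at least $1-\eta$ such that $\Phi$ is continuous on $C\times\mathbb R^{dT}$. Extend this restriction to a continuous function with values in $[0,1]$. Since the first marginal of $Q$ is fixed, $J_T$ is uniformly within $\eta$ of a continuous function of $Q$. This proves the claim.

For each realization of $S$, (1.3) applies to the shifted observations. Translation equivariance and dominated convergence give

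$$J_T(Q)\to J(Q)=E\,\chi\big(\theta(F_{X_0})+S(X_0)\big)\qquad\text{for every }Q\in\mathcal Q.$$

By Baire's theorem on pointwise limits of continuous functions [Kechris (1995), Section 24], the restriction of $J$ to any nonempty closed set has a point of continuity.

Call $Q$ a *step law* if $F_x$ is a step function of $x^{(1)}$ with finitely many steps. Define

$$\mathcal D_0=\{\text{step laws with }\lambda\{x:F_x\in\mathcal A\}>2/3\},$$

$$\mathcal D_1=\{\text{step laws with }(1-\delta)\,\lambda\{x:F_x\in\mathcal B\cap[\mathcal A]_\delta\}>2/3\text{ for some }\delta\}.$$

Then $\mathcal D_0$ is nonempty, $J<1/3$ on $\mathcal D_0$, and $J>2/3$ on $\mathcal D_1$. Applying (5.1) with a small $\delta$ to each step with value in $\mathcal A$ shows that $\mathcal D_0\subset\overline{\mathcal D_1}$.

Conversely, take $Q\in\mathcal D_1$. Approximate each of its values in $\mathcal B\cap[\mathcal A]_\delta$ by a finite mixture $(1-\delta)\sum_j\pi_jF_j+\delta H$ with $F_j\in\mathcal A$. Cut the corresponding interval into $N$ equal pieces. Divide each piece in the proportions $(1-\delta)\pi_j$ and $\delta$, and assign the laws $F_j$ and $H$ to the parts. The resulting joint law belongs to $\mathcal D_0$, and as $N\to\infty$ it converges weakly to the law built from the mixtures. Hence $\mathcal D_1\subset\overline{\mathcal D_0}$.

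The two sets therefore have the same closure, on which $J$ has no point of continuity. This is a contradiction. □

**Lemma 5.2.** *Let $\theta$ be translation equivariant and estimable. Let $z\mapsto H_z$ be a continuous map from a nonempty locally compact metric space $Z$ into $\mathcal P$. For every $\varepsilon>0$, there are a nonempty open set $O\subset Z$ and $\delta\in(0,1)$ such that the oscillation of $\theta$ on $[\{H_z:z\in O\}]_\delta$ is at most $\varepsilon$.*

**Proof.** Cover $\mathbb R^d$ by countably many balls of radius $\varepsilon/8$. By the Baire category theorem, for one of these balls $B$ the set $Z'=\{z:\theta(H_z)\in B\}$ is dense in some nonempty open set $O'$. Apply Lemma 5.1, with $\varepsilon/8$ in place of $\varepsilon$, to $\mathcal A=\{H_z:z\in Z'\cap O'\}$. The set $O=\{z\in O':H_z\in\mathcal U\}$ is open and nonempty. For $z\in O$, the law $H_z$ lies in the closure of $\mathcal A\cap\mathcal U$, and the assertion follows. □

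**Lemma 5.3.** *Let $\theta$ be translation equivariant and estimable.*

(i) *For every $F$, $\sup_H|\theta((1-t)F+tH)-\theta(F)|\to0$ as $t\downarrow0$.*

(ii) *If $Y$ and $N$ are independent, then $\theta(Y+\sigma N)\to\theta(Y)$ as $\sigma\downarrow0$.*

**Proof.** Apply Lemma 5.2 to the family of translates of $F$, indexed by $Z=\mathbb R^d$. By translation equivariance we may take $O$ to contain the origin. The set in that lemma then contains $F$ and all the laws in (i) with $t\le\delta$. If $Y\sim F$, it also contains the law of $Y+\sigma N$ once $P(\sigma N\notin O)\le\delta$. □

Part (i) has two consequences that we use below. The map $t\mapsto\theta((1-t)\delta_0+t\delta_v)$ is continuous on $[0,1]$. Also, every estimable location functional has the exact fit property (4.4) for some $t_0>0$.

### 5.2. *The lower bounds.*

**Proof of Theorem 3.1, (a) implies (b).** Suppose that (a) holds and (b) fails. Replacing $\theta(Y)$ by $\{\theta(Y)-\theta(-Y)\}/2$, we may assume that $G$ contains all nonzero scalar matrices.

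We first find suitable elements of $G$. The group $G_1=\{g\in G:|\det g|=1\}$ is unbounded, since otherwise it would preserve an inner product. Every orbit of $G$ on the set of lines is infinite. Indeed, orbits of size one or two are excluded by assumption, and a larger finite orbit would make $G_1$ finite, because a matrix fixing three lines is scalar.

Choose $g_n\in G_1$ such that $g_n/\|g_n\|$ converges to a matrix $M$ of rank one. Choose $h\in G$ with $h(\operatorname{im}M)\ne\ker M$. Then $hM$ has one zero and one nonzero eigenvalue, so for large $n$ the matrix $hg_n$ has real eigenvalues of different moduli. After rescaling, we obtain $g\in G$ whose powers converge to the projection onto one eigenline $L^+$ along the other, $L^-$.

Let $\Lambda$ be the closure of the orbit of $L^-$. Positive powers of $g$ attract every line other than $L^-$ to $L^+$, and negative powers attract every line other than $L^+$ to $L^-$. Since orbits are infinite, the orbit of $L^+$ is a dense subset of $\Lambda$.

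Take three distinct lines $L_1,L_2,L_3$ in the orbit of $L^-$. Form a triangle with vertices $y_1,y_2,y_3$ whose side opposite $y_i$ is parallel to $L_i$. We claim that the $i$th barycentric coordinate of $\theta(\sum_jt_j\delta_{y_j})$ depends only on $t_i$.

To prove this, translate so that $y_i=0$. Let $Y$ and $Y'$ take values in the vertices and give the same mass $t$ to 0. Some conjugate $g_i$ of $g$ has powers converging to a projection $\Pi$ with kernel $L_i$ and image in the orbit of $L^+$. The other two vertices have a common image $z\ne0$ under $\Pi$, and

$$\Pi\big(\theta(Y)-\theta(Y')\big)=\kappa z$$

for some real $\kappa$. Given $\varepsilon>0$, apply Lemma 5.2 to

$$H_v=t\delta_0+(1-t)\delta_v,\qquad v\in Z=\{v:1<|v|<2,\ \mathbb Rv\in\Lambda\},$$

obtaining a relatively open set $O$. The orbit of $L^+$ is dense in $\Lambda$ and $G$ contains the scalars, so there is $h\in G$ with $hz\in O$.

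For $j\ne i$, the vectors $hg_i^ny_j$ lie on lines of $\Lambda$ and converge to $hz$. They therefore belong to $O$ for large $n$. The laws of $hg_i^nY$ and $hg_i^nY'$ are then convex combinations of laws $H_v$ with $v\in O$, and so

$$\big|hg_i^n\big(\theta(Y)-\theta(Y')\big)\big|\le\varepsilon.$$

Letting $n\to\infty$ and using $|hz|>1$ gives $|\kappa|\le\varepsilon$. Hence $\kappa=0$ and $\theta(Y)-\theta(Y')\in L_i$, which is the claim.

We thus have functions $w_i$, with $w_i(0)=0$ and $w_i(1)=1$, such that

$$w_1(t_1)+w_2(t_2)+w_3(t_3)=1$$

for every probability vector $(t_1,t_2,t_3)$. By (4.4), $w_2(t')=0$ for $t'\le t_0$. Comparing the vectors $(t,t',1-t-t')$ and $(t+t',0,1-t-t')$ gives $w_1(t+t')=w_1(t)$ for such $t'$. Then $w_1$ is constant, a contradiction. □

**Proof of Corollary 3.1.** Suppose that $G$ contains a copy of $SL(2)$ acting on two coordinates and fixing the others. Restrict $\theta$ to laws on that coordinate plane and project its values onto the plane. This gives an estimable $SL(2)$-equivariant location functional, which we have just excluded. In particular, $G=GL(d)$ is impossible.

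Under the more general hypotheses, the Lie algebra of $G$ is invariant under conjugation by positive diagonal matrices. It is therefore spanned by the diagonal matrices and some of the matrix units $E_{ij}$, $i\ne j$. By the preceding paragraph, it cannot contain both $E_{ij}$ and $E_{ji}$. Since $[E_{ij},E_{jk}]=E_{ik}$ for $i\ne k$, the pairs $(i,j)$ that occur form a strict partial order. Extending it to a linear order makes the Lie algebra triangular, and hence also the connected group $G$. □

**Proof of Theorem 3.2.** (a) Suppose that $\sup_F\varepsilon^*(\theta,F)\ge1/2$. Given $t<1/2$, choose $F$ with $\varepsilon^*(\theta,F)>t$. Let $N\sim F$ be independent of an event $A$ of probability $t$. By Lemma 5.3(ii), for every $v$,

$$\theta(I_Av)=\lim_{\sigma\downarrow0}\theta(I_Av+\sigma N)=\lim_{\sigma\downarrow0}\sigma\,\theta(N+I_Av/\sigma)=0.$$

If instead $P(A)>1/2$, writing $I_Av=v-I_{A^c}v$ gives $\theta(I_Av)=v$. For $v\ne0$, this contradicts continuity in $P(A)$.

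(b) The function $w(t)=\theta((1-t)\delta_0+t\delta_1)$ is continuous and runs from 0 to 1, so $w(t)=1/2$ for some $t$. For this $t$ and all $u<v$, we have $\theta((1-t)\delta_u+t\delta_v)=(u+v)/2$. An increasing homeomorphism commuting with $\theta$ therefore preserves midpoints, and so is affine.

(c) Suppose that such a functional $\theta$ is estimable, and define the continuous function $w$ as in (b). Let $N$ be uniform on $[-1,1]$ and independent of an event $A$ of probability $t\ne1/2$. The MAD of $I_A+\sigma N$ lies in $(0,2\sigma]$, and $\theta_\psi(I_A+\sigma N)\to w(t)$ by Lemma 5.3(ii).

Passing to the limit in (1.2) gives $w(0)=0$ and $w(1)=1$. It also gives $w(t)\in\{0,1\}$ unless $(1-t)\psi(-\infty)+t\psi(\infty)=0$. Thus $w$ takes at most four values, among them 0 and 1. This is impossible for a continuous function on $[0,1]$. □

### 5.3. *Construction for the triangular group.*

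Write $Y=(U,V)$. Our functional is a smoothed version of the two-group line of Brown and Mood (1951), evaluated at the point that separates the groups.

For $0<s<1$, let $q_s=q_s(F)$ be the lower $s$-quantile of $U$. Let $\omega_s(u)$ equal 1 for $u<q_s$ and 0 for $u>q_s$, with $\omega_s(q_s)\in[0,1]$ chosen so that $\int\omega_s\,dF=s$. Define the laws

$$F_s^-=\omega_sF/s,\qquad F_s^+=(1-\omega_s)F/(1-s).$$

Any mass on the line $u=q_s$ is thus divided without regard to $V$.

Let $m$ be the trimmed mean that averages the quantiles of levels between $1/3$ and $2/3$. It is a monotone, weakly continuous location functional on $\mathbb R$. Let $\ell_s^\pm(b)$ be the value of $m$ at the law of $V-b(U-q_s)$ under $F_s^\pm$. Put

$$c_s=\inf_{b\in\mathbb R}\max\{\ell_s^-(b),\ell_s^+(b)\},\qquad\theta_0(F)=3\int_{1/3}^{2/3}(q_s,c_s)\,ds.\tag{5.2}$$

Both $\ell_s^\pm$ are continuous in $b$, with $\ell_s^-$ nondecreasing and $\ell_s^+$ nonincreasing. Therefore

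$$\min\{\ell_s^-(b),\ell_s^+(b)\}\le c_s\le\max\{\ell_s^-(b),\ell_s^+(b)\}\qquad\text{for every }b.\tag{5.3}$$

Taking $b=0$ and using $F_s^\pm\le3F$ shows that the integrand in (5.2) is bounded, uniformly over any tight family of laws. The infimum may be restricted to rational $b$, so $\theta_0$ is Borel.

Consider a map $(u,v)\mapsto(a_1u+b_1,\ a_2u+a_3v+b_2)$ with $a_1,a_3>0$. It carries $F_s^\pm$ to the corresponding parts of the transformed law and reparametrizes the slopes $b$. It sends $(q_s,c_s)$ to $(a_1q_s+b_1,\ a_2q_s+a_3c_s+b_2)$. Hence $\theta_0$ is a location functional that is equivariant under lower triangular matrices with positive diagonal.

By Theorem 2.1(a), $\theta_0$ is not weakly continuous. It is, however, continuous for a stronger mode of convergence.

**Lemma 5.4.** *If $(F_n)_s^\pm\to F_s^\pm$ weakly for every $s\in(0,1)$, then $\theta_0(F_n)\to\theta_0(F)$.*

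**Proof.** We first show that

$$\inf_b|\ell_s^+(b)-\ell_s^-(b)|=0.\tag{5.4}$$

If $q_s$ is not an atom of $U$, the difference $\ell_s^+-\ell_s^-$ runs continuously from $+\infty$ to $-\infty$, and (5.4) holds.

Otherwise, let $H$ be the law of $V$ given $U=q_s$. As $b\to\infty$, the variable $V-b(U-q_s)$ decreases under $F_s^+$ to a variable whose law is a mixture of $H$ and $\delta_{-\infty}$. Under $F_s^-$ it increases to one whose law is a mixture of $H$ and $\delta_{+\infty}$. Hence $\ell_s^+(\infty)\le m(H)\le\ell_s^-(\infty)$. The reverse inequalities hold at $-\infty$, and continuity gives (5.4).

The hypothesis implies $F_n\to F$ weakly, so $q_s(F_n)\to q_s(F)$ for all but countably many $s$. For such $s$ and each fixed $b$, the quantities $\ell_s^\pm(b)$ computed from $F_n$ converge to those computed from $F$. By (5.3),

$$\limsup_n|c_s(F_n)-c_s(F)|\le|\ell_s^+(b)-\ell_s^-(b)|.$$

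Now apply (5.4) and dominated convergence. □

It remains to show that kernel estimates converge in this stronger sense. We cannot appeal to uniform convergence of conditional distribution functions, which fails when atoms move with $x$, as for $Y=X$. Instead we use the fact that, near almost every $x$, a vertical line of positive mass moves as a whole.

**Lemma 5.5.** *Assume H1–H3 and $d=2$. For $\mu$-almost all $x$, with probability one, $(F_T)_s^\pm\to(F_x)_s^\pm$ weakly for every $s\in(0,1)$.*

**Proof.** *Step 1.* For almost all $x$,

$$\sup_{I,I'}|F_T(I\times I')-\bar F_T(I\times I')|\to0\quad\text{a.s.},\tag{5.5}$$

where $I$ and $I'$ range over all intervals. To see this, fix $k$. For each marginal of $\bar F_T$, take the open and closed lower half-lines ending at its $j/k$-quantiles, $1\le j<k$, together with $\emptyset$ and $\mathbb R$. Every lower half-line lies between two of these whose masses differ by at most $1/k$. Apply Lemma 2.1(ii) to the $(2k)^2$ products and let $k\to\infty$. This gives uniform convergence over quadrants, and hence (5.5).

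*Step 2.* Fix a countable family $\mathcal F$ of compactly supported $C^1$ functions that is uniformly dense in $C_0(\mathbb R)$. For rational $r\in(0,1)$ and $f\in\mathcal F$, define the Borel functions

$$a(z)=q_r(F_z),\qquad\kappa(z)=F_z\{u=a(z)\},\qquad e(z)=\int_{\{u=a(z)\}}f(v)\,dF_z.$$

Apply Lemma 2.1(i) to the indicators of the inverse images of rational boxes under $(a,\kappa,e)$. For almost all $x$, simultaneously in $r$ and $f$, the triple $(a,\kappa,e)(z)$ converges in $\nu_T$-probability to its value at $x$. Fix such an $x$ and a sample path for which (2.1) and (5.5) hold.

Let $q$ be an atom of $U$ under $F_x$. Then $q=a(x)$ for some rational $r$. Put $\tilde f=f-e(x)/\kappa(x)$ and $J_\eta=(q-\eta,q+\eta)$. We claim that

$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{I\subset J_\eta}\Big|\int_{I\times\mathbb R}\tilde f(v)\,dF_T\Big|=0,\tag{5.6}$$

where the supremum is over intervals. Since $f$ has bounded variation, (5.5) lets us replace $F_T$ by $\bar F_T$.

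The restriction of $\bar F_T$ to $J_\eta\times\mathbb R$ is the sum of the measure

$$N_T=\int_{\{z:\,a(z)\in J_\eta\}}F_z\big|_{\{u=a(z)\}}\,\nu_T(dz)$$

and a nonnegative remainder. The mass of $N_T$ tends to $\kappa(x)$. By (2.1), the upper limit of the mass of the remainder is at most $F_x(\bar J_\eta\times\mathbb R)-\kappa(x)$, which tends to zero with $\eta$. Finally, uniformly in $I$,

$$\Big|\int_{I\times\mathbb R}\tilde f\,dN_T\Big|\le\int\Big|e(z)-\kappa(z)\frac{e(x)}{\kappa(x)}\Big|\,\nu_T(dz)\to0.$$

This proves (5.6).

*Step 3.* Fix $s$ and put $M_T=s(F_T)_s^-\le F_T$. By tightness, every subsequence has a further subsequence along which $M_T\to M$ weakly and $q_s(F_T)\to q$. The measure $M$ has mass $s$ and is carried by $\{u\le q\}$, while $F_x-M$ is nonnegative and carried by $\{u\ge q\}$. So $M$ equals $F_x$ on $\{u<q\}$ and vanishes on $\{u>q\}$.

Suppose that the line $u=q$ has positive mass under $F_x$. On $J_\eta$, the weight defining $M_T$ is a convex combination of the indicators of two intervals. Apply (5.6) along values of $\eta$ for which $q\pm\eta$ are not atoms of $U$. This gives

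$$\int_{\{u=q\}}\tilde f\,dM=0\qquad\text{for all }f\in\mathcal F.$$

Thus $M$ is proportional to $F_x$ on that line. The same is trivially true if the line has mass zero.

It follows that $M=\omega(u)F_x$, where $\omega$ equals 1 to the left of $q$ and 0 to its right, and $\omega(q)\in[0,1]$. Any two weights of this form are pointwise ordered. Since $\omega$ and $\omega_s$ have the same integral, they agree almost everywhere, and $M=s(F_x)_s^-$.

All subsequential limits therefore coincide. The assertion for the upper parts follows by subtraction. □

**Proof of Theorem 3.1, concluded.** Assume (b). If $G$ preserves a pair of lines or an inner product up to a factor, it is virtually block conformal, and Theorem 2.1(b) gives (c).

If $G$ preserves a line, choose coordinates in which its elements are lower triangular. Average $\theta_0$ as in (4.3) over the four diagonal sign matrices. The result is a location functional that is equivariant under all invertible lower triangular matrices. Lemmas 5.4 and 5.5, applied to the four reflected processes, give (2.2). Thus (b) implies (c).

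Finally, for i.i.d. observations and any kernel and bandwidths satisfying H2 and H3, (2.2) implies (1.3) by Fubini's theorem and dominated convergence. Hence (c) implies (a). □
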